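\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tL}{\tilde{\Lambda}_{s_0,u}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of Mendelson's bounds on product and multiplier empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Mendelson's high probability bounds on multiplier and product empirical processes. Both follow by ordinary chaining from a deviation inequality for a single product, which is proved by one truncation and H\"older's inequality.

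The argument also removes a logarithmic factor from the probability estimate for the multiplier process, and extends the bound on the product process from $q>4$ to the optimal range $q>2$.
\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_N$ be independent points with law $\mu$ in a space $\Omega$, and for an integrable function $g$ write
$$
S(g)=\sum_{i=1}^N\bigl(g(X_i)-\E g\bigr).
$$
Many questions in statistics and in high-dimensional geometry call for a bound on $S(g)$ that is uniform over a family of \emph{products}. There are two basic cases.

\begin{description}
\item{(1)} The \emph{multiplier process} is $f\mapsto\sum_{i=1}^N(\xi_if(X_i)-\E\xi f)$, where $f$ ranges over a class $F$. The pairs $(X_i,\xi_i)$ are independent copies of a pair $(X,\xi)$, in which $\xi$ may be heavy-tailed and may depend on $X$ in any way. Replacing $\Omega$ by $\Omega\times\R$, we regard $\xi$ as one more function on $\Omega$, so that the process is $f\mapsto S(\xi f)$.

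\item{(2)} The \emph{product process} is $(f,h)\mapsto S(fh)$, where $f\in F$ and $h\in H$. It contains the quadratic process $f\mapsto S(f^2)$.
\end{description}

Mendelson \cite{Men} bounded both suprema by chaining functionals of $F$ and $H$ themselves, with no reference to the classes of products. The purpose of this note is to prove his two theorems by a much shorter argument.

\subsection{The complexity parameter}
At level $s$ of a chain one needs probabilities of order $\exp(-2^s)$, and so only moments of order up to about $2^s$ should matter. The following definitions from \cite{Men} adapt Talagrand's $\gamma_2$ functional \cite{Tal} accordingly.

\begin{Definition}
For $p\geq1$, let $\|g\|_{(p)}=\sup_{1\leq m\leq p}\|g\|_{L_m}/\sqrt m$.
\end{Definition}

These norms increase with $p$. All of them are bounded by an absolute multiple of the subgaussian norm $\|g\|_{\psi_2}=\inf\{c>0:\E\exp(g^2/c^2)\leq2\}$.

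\begin{Definition}\label{def:Lambda}
Subsets $F_s\subset F$, $s\geq0$, form an admissible sequence if $|F_0|=1$ and $|F_s|\leq2^{2^s}$. Given $u\geq1$ and an integer $s_0\geq0$, put $p_s=u^22^s$, let $\pi_sf$ be a point of $F_s$ closest to $f$ in $\|\cdot\|_{(p_s)}$, and set
$$
L(F)=\sup_{f\in F}\sum_{s\geq s_0}2^{s/2}\|f-\pi_sf\|_{(p_s)}+2^{s_0/2}\sup_{f\in F}\|\pi_{s_0}f\|_{(p_{s_0})}.
$$
The infimum of $L(F)$ over admissible sequences is denoted by $\tL(F)$.
\end{Definition}

In \cite{Men} the infimum is applied to the first term, and the second is evaluated on an almost optimal sequence. Minimizing the sum can only strengthen the statements below. For $F\subset L_{\psi_2}$ one has
\begin{equation}\label{eq:psi2}
\tL(F)\leq C\Bigl(\gamma_2(F,\psi_2)+2^{s_0/2}\sup_{f\in F}\|f\|_{\psi_2}\Bigr),
\end{equation}
but $\tL(F)$ remains useful for heavier tails, for instance for linear functionals of an unconditional log-concave vector \cite[Section 4.3]{Men}.

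\subsection{The main results}
For $q>2$ we write throughout
$$
\theta=\frac12-\frac1q\qquad\text{and}\qquad d_q(F)=\sup_{f\in F}\|f\|_{L_q}.
$$

\begin{Theorem}\label{thm:multiplier}
There is an absolute constant $C$ with the following property. Let $q>2$, $\xi\in L_q$, $u\geq4/\sqrt\theta$, $w\geq1$, and let $s_0\geq0$ be an integer. With probability at least
$$
1-4w^{-q}N^{-(q/2-1)}-2\exp(-\theta u^22^{s_0}/2),
$$
one has
$$
\sup_{f\in F}\left|\frac1{\sqrt N}\sum_{i=1}^N\bigl(\xi_if(X_i)-\E\xi f\bigr)\right|\leq C\sqrt q\,wu\,\|\xi\|_{L_q}\tL(F).
$$
\end{Theorem}

This implies \cite[Theorem 1.9]{Men}, in which all constants may depend on $q$ and the first exceptional probability has an extra factor $\log^qN$.\footnote{For $N=1$ that factor has to be read as a positive constant. Otherwise the choice $F=\{1\}$ would make every $\xi\in L_q$ subgaussian.}

\begin{Theorem}\label{thm:product}
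There is an absolute constant $C$ with the following property. Let $q>2$, $u\geq4/\sqrt\theta$, and let $s_0\geq0$ be an integer. With probability at least $1-2\exp(-\theta u^22^{s_0}/2)$,
\begin{align*}
&\sup_{f\in F,\,h\in H}\left|\sum_{i=1}^N\bigl(f(X_i)h(X_i)-\E fh\bigr)\right|\\
&\quad\leq C\Bigl(u^2\tL(F)\tL(H)+u\sqrt N\bigl(d_q(F)\tL(H)+d_q(H)\tL(F)\bigr)\Bigr).
\end{align*}
\end{Theorem}

If $q\geq4$ then $\theta\geq1/4$, so every $u\geq8$ is allowed and the probability is at least $1-2\exp(-u^22^{s_0}/8)$. Hence Theorem \ref{thm:product} contains \cite[Theorem 1.13]{Men}, which assumes $q>4$ and $u\geq\max\{8,\sqrt q\}$ and lets $C$ depend on $q$. No such bound holds for $q=2$; see Section \ref{sec:example}.

\medskip

The proof in \cite{Men}, which builds on work of Mendelson and Paouris \cite{MP}, symmetrizes and then studies a Bernoulli process on a random coordinate projection of the class. Each link is rearranged monotonically and cut at a rank of order $p_s/\log(4+eN/p_s)$. The two pieces are handled by bounds on order statistics and by Lata{\l}a's moment theorem, in three regimes of that rank. A separate induction controls the Euclidean radius of the projection. Chen and Sanz-Alonso \cite{CS} extend this method to products of more factors. We know of no other proof of the two theorems in full generality.

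Other arguments are available in special cases. Dirksen \cite{Dir} and Bednorz \cite{Bed} treat the quadratic process in terms of $\gamma_2(F,\psi_2)$, by cutting the chain at $2^s\approx N$ and arguing differently on its two parts. Their bound follows from Theorem \ref{thm:product} and \eqref{eq:psi2}, with $q=4$, $u=8$ and $s_0$ chosen according to the desired probability. See also \cite{Tho} for products of $\psi_2$ classes, \cite{LMPV} for linear functionals, and \cite{AV,Sha} for other powers. All of these assume subgaussian increments. The multiplier inequalities of Han and Wellner \cite{HW} concern multipliers that are independent of the sample.

\medskip

Our proof rests on one estimate (Theorem \ref{thm:single}): for fixed $\xi$ and $g$ and $p\geq2/\theta$, with probability at least $1-3e^{-\theta p}$,
\begin{equation}\label{eq:key}
|S(\xi g)|\leq C\sqrt p\,\|g\|_{(p)}\Bigl(\sqrt N\|\xi\|_{L_q}+\Bigl(\sum_{i=1}^N\xi(X_i)^2\Bigr)^{1/2}\Bigr).
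\end{equation}
To prove it we truncate the product $\xi g$ at a deterministic height, and leave the factors alone. The estimate has the same form whether $p$ is smaller or larger than $N$, so all levels of a chain are treated alike. Summing it along chains bounds the multiplier process. It also bounds the product process in terms of the empirical radii of $F$ and $H$, and the case $f=h$ of that very bound controls the radii. No symmetrization, rearrangement or external concentration theorem is used.

Several ingredients are borrowed. The telescoping of products, and the idea of paying for large values by Cauchy--Schwarz and the Euclidean norm of the multipliers, come from \cite{Men}. Truncation with a separate treatment of large values is familiar from Bourgain's work on covariance matrices \cite{Bou}. Lemma \ref{lem:small} is a version of Catoni's exponential moment argument \cite{Cat}. Replacing $1+\sum x_i$ by $\prod(1+x_i)$ in Lemma \ref{lem:large} is Lata{\l}a's device \cite{Lat}. Closing a quadratic estimate by solving for the radius is an idea used by Rudelson \cite{Rud}, and in \cite{KMR}. Lemma \ref{lem:FN} is an inequality of Fuk--Nagaev type \cite{FN}. What we add is \eqref{eq:key}, its direct proof, and the observation that it suffices for both theorems.

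\medskip

Section \ref{sec:chaining} contains the chaining, which is deterministic. Section \ref{sec:single} proves \eqref{eq:key}, and Section \ref{sec:proofs} combines the two.

As for notation, $C$ denotes absolute constants, $K=210$, and
$$
\|g\|_{\ell_2^N}=\Bigl(\sum_{i=1}^Ng(X_i)^2\Bigr)^{1/2},\qquad\rho(\xi)=\sqrt N\|\xi\|_{L_q}+\|\xi\|_{\ell_2^N}.
$$
We assume, as we may, that the parameters on the right-hand sides of the theorems are finite. To avoid measurability questions, classes are countable. For an arbitrary class the same proofs bound the supremum over any countable subclass.

\section{Chaining on a fixed sample}\label{sec:chaining}
Fix $q$, $u$ and $s_0$ as in the theorems, and admissible sequences for which $L(F)$ and $L(H)$ are finite. Given the sample, call a pair $(\xi,g)$ \emph{$s$-good} if
$$
|S(\xi g)|\leq K\sqrt{p_s}\,\|g\|_{(p_s)}\,\rho(\xi).
$$
Let $\Delta_sf=\pi_{s+1}f-\pi_sf$. Let $D_s(F)$ consist of all the links $\Delta_sf$, together with all the starting points $\pi_{s_0}f$ when $s=s_0$. Then
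\begin{equation}\label{eq:count}
|D_s(F)|\leq2|F_s||F_{s+1}|\leq2\cdot2^{3\cdot2^s}.
\end{equation}
Since $\|\Delta_sf\|_{(p_s)}\leq\|f-\pi_sf\|_{(p_s)}+\|f-\pi_{s+1}f\|_{(p_{s+1})}$, every $f\in F$ satisfies
\begin{equation}\label{eq:length}
K\sqrt{p_{s_0}}\,\|\pi_{s_0}f\|_{(p_{s_0})}+\sum_{s\geq s_0}K\sqrt{p_s}\,\|\Delta_sf\|_{(p_s)}\leq\Gamma(F):=2KuL(F).
\end{equation}

Also $\sum_{s\geq s_0}\|f-\pi_sf\|_{L_2}<\infty$, so $\pi_nf\to f$ in $L_2$ and almost everywhere. The same holds in $H$. After discarding a null set of samples, we therefore have, for all $f\in F$ and $h\in H$,
\begin{equation}\label{eq:limit}
S(\xi\cdot\pi_nf)\to S(\xi f)\qquad\text{and}\qquad S(\pi_nf\cdot\pi_nh)\to S(fh).
\end{equation}

\subsection{The multiplier chain}
\begin{Lemma}\label{lem:chain-mult}
Let $\xi\in L_q$. If $(\xi,g)$ is $s$-good for all $s\geq s_0$ and $g\in D_s(F)$, then $\sup_{f\in F}|S(\xi f)|\leq\Gamma(F)\rho(\xi)$.
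\end{Lemma}

\begin{proof}
Write $\pi_nf=\pi_{s_0}f+\sum_{s=s_0}^{n-1}\Delta_sf$. As $S$ is linear, \eqref{eq:length} gives $|S(\xi\cdot\pi_nf)|\leq\Gamma(F)\rho(\xi)$. Now apply \eqref{eq:limit}.
\end{proof}

\subsection{The product chain}
Here the approximating points themselves serve as multipliers.

\begin{Assumption}\label{ass:product}
For every $s\geq s_0$, all pairs in the set
\begin{equation}\label{eq:pairs}
(F_s\cup F_{s+1}\cup H_s\cup H_{s+1})\times(D_s(F)\cup D_s(H))
\end{equation}
are $s$-good.
\end{Assumption}

\begin{Lemma}\label{lem:chain-prod}
Under Assumption \ref{ass:product}, for all $f\in F$ and $h\in H$,
$$
|S(fh)|\leq4\Gamma(F)\Gamma(H)+4\sqrt N\bigl(d_q(F)\Gamma(H)+d_q(H)\Gamma(F)\bigr).
$$
\end{Lemma}

\begin{proof}
Fix $n\geq s_0$ and let $R(F)=\max\{\rho(\pi_mf):f\in F,\ s_0\leq m\leq n\}$. This is a maximum over finitely many functions, so it is finite. Define $R(H)$ likewise. For $s_0\leq m\leq n$,
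$$
\pi_mf\cdot\pi_mh=\pi_{s_0}h\cdot\pi_{s_0}f+\sum_{s=s_0}^{m-1}\bigl(\pi_{s+1}h\cdot\Delta_sf+\pi_sf\cdot\Delta_sh\bigr).
$$
Each product on the right comes from a good pair, so by \eqref{eq:length},
\begin{equation}\label{eq:radii}
|S(\pi_mf\cdot\pi_mh)|\leq\Gamma(F)R(H)+\Gamma(H)R(F).
\end{equation}
The assumption for $(F,H)$ includes the one for $(F,F)$. We may thus use \eqref{eq:radii} with $H=F$ and $h=f$, which gives
$$
\|\pi_mf\|_{\ell_2^N}^2=N\E(\pi_mf)^2+S\bigl((\pi_mf)^2\bigr)\leq Nd_q(F)^2+2\Gamma(F)R(F).
$$
Consequently,
$$
R(F)\leq2\sqrt Nd_q(F)+\sqrt{2\Gamma(F)R(F)}\leq2\sqrt Nd_q(F)+\Gamma(F)+\tfrac12R(F).
$$
Hence $R(F)\leq4\sqrt Nd_q(F)+2\Gamma(F)$, and similarly for $H$. Insert these bounds in \eqref{eq:radii} with $m=n$ and apply \eqref{eq:limit}.
\end{proof}

\section{Preliminary estimates: a single product}\label{sec:single}
We now show that any given pair is very likely to be good.

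\begin{Theorem}\label{thm:single}
Let $q>2$, $p\geq2/\theta$, $\xi\in L_q$ and $g\in L_p$. With probability at least $1-3e^{-\theta p}$,
$$
|S(\xi g)|\leq K\sqrt p\,\|g\|_{(p)}\,\rho(\xi).
$$
\end{Theorem}

The first lemma deals with the small values of the product. The truncated variable is centred at the mean of the original one, so there is no bias to estimate.

\begin{Lemma}\label{lem:small}
Let $t,T>0$ and let $Z$ be a function on $\Omega$ with $\E Z^2/T^2\leq t/N$. With probability at least $1-2e^{-t}$,
$$
\Bigl|\sum_{i=1}^N\bigl(Z(X_i)\one_{\{|Z(X_i)|\leq T\}}-\E Z\bigr)\Bigr|\leq2tT.
$$
\end{Lemma}

\begin{proof}
For every real $x$ we have $\exp(x\one_{\{|x|\leq1\}})\leq1+x+x^2$; when $|x|>1$ this just says that $x+x^2\geq0$. Taking $x=\pm Z/T$,
$$
\E\exp\bigl(\pm Z\one_{\{|Z|\leq T\}}/T\bigr)\leq1\pm\E Z/T+t/N\leq\exp(\pm\E Z/T+t/N).
$$
By independence, the sum $\Sigma$ in the statement satisfies $\E e^{\pm\Sigma/T}\leq e^t$. Markov's inequality completes the proof.
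\end{proof}

The second lemma bounds the Euclidean norm of $g$ on any set of small measure. Its idea is clearest when $\E e^{g^2}\leq2$: H\"older's inequality then gives $\E\exp(\theta g^2\one_A)\leq1+2\mu(A)^{1-\theta}$. When only $p$ moments are available, a polynomial takes the place of the exponential.

\begin{Lemma}\label{lem:large}
Let $p\geq4$ and $\|g\|_{(p)}\leq1$, and let $A\subset\Omega$ satisfy $\mu(A)^{1-\theta}\leq\theta p/N$. With probability at least $1-e^{-\theta p}$,
$$
\|g\one_A\|_{\ell_2^N}\leq K\sqrt p.
$$
\end{Lemma}

\begin{proof}
Let $k=\lfloor p/2\rfloor$, so that $2k\leq p\leq3k$, and put $W=(1+g^2/(4ek))^k$. For $1\leq j\leq k$ we have $\binom kj\leq(ek/j)^j$ and $\E g^{2j}\leq(2j)^j$. The binomial formula therefore gives $\E W\leq\sum_{j\geq0}2^{-j}=2$.

Let $V=(1+g^2\one_A/(4ek))^{\theta k}$, which equals $W^\theta$ on $A$ and $1$ elsewhere. By H\"older's inequality,
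$$
\E V\leq1+(\E W)^\theta\mu(A)^{1-\theta}\leq1+2\theta p/N,
$$
and so $\E\prod_{i=1}^NV(X_i)\leq e^{2\theta p}$. Since $1+\sum x_i\leq\prod(1+x_i)$ for $x_i\geq0$, Markov's inequality shows that with probability at least $1-e^{-\theta p}$,
$$
\Bigl(1+\frac{\|g\one_A\|_{\ell_2^N}^2}{4ek}\Bigr)^{\theta k}\leq\prod_{i=1}^NV(X_i)\leq e^{3\theta p}.
$$
On this event $\|g\one_A\|_{\ell_2^N}^2\leq4ek\,e^{3p/k}\leq2e^{10}p\leq K^2p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
By homogeneity we may assume that $\|\xi\|_{L_q}=\|g\|_{(p)}=1$. Note that $p\geq2/\theta>4$. Let $Z=\xi g$ and $r=2/(1-\theta)>2$. Since $1/r=1/q+\theta/2$, H\"older's inequality gives
$$
\|Z\|_{L_r}\leq\|\xi\|_{L_q}\|g\|_{L_{2/\theta}}\leq\sqrt{2/\theta}.
$$
Set
$$
t=\theta p,\qquad T=\sqrt{\frac{2N}{\theta t}},\qquad A=\{|Z|>T\}.
$$
Then
$$
\frac{\E Z^2}{T^2}\leq\frac{\|Z\|_{L_r}^2}{T^2}\leq\frac tN\qquad\text{and}\qquad\mu(A)^{1-\theta}=\mu(A)^{2/r}\leq\frac{\|Z\|_{L_r}^2}{T^2}\leq\frac tN.
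$$
Thus both lemmas apply, and both conclusions hold with probability at least $1-3e^{-t}$. On that event, using Cauchy--Schwarz for the indices with $X_i\in A$,
$$
|S(Z)|\leq2tT+\|g\one_A\|_{\ell_2^N}\|\xi\|_{\ell_2^N}\leq\sqrt{8Np}+K\sqrt p\,\|\xi\|_{\ell_2^N}\leq K\sqrt p\,\rho(\xi).
$$
\end{proof}

\begin{Corollary}\label{cor:union}
Let $u\geq4/\sqrt\theta$. For each $s\geq s_0$, let $\mathcal P_s\subset L_q\times L_{p_s}$ be a non-random set of at most $2^{9\cdot2^s}$ pairs. With probability at least $1-2\exp(-\theta u^22^{s_0}/2)$, for every $s\geq s_0$ all pairs in $\mathcal P_s$ are $s$-good.
\end{Corollary}

\begin{proof}
We have $\theta p_s\geq16\cdot2^s$. So Theorem \ref{thm:single} applies with $p=p_s$, and $3|\mathcal P_s|\leq e^{8\cdot2^s}\leq e^{\theta p_s/2}$. The probability that some pair is not good is at most $\sum_{s\geq s_0}e^{-\theta p_s/2}\leq2e^{-\theta p_{s_0}/2}$.
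\end{proof}

\section{Proofs of the main results}\label{sec:proofs}
Choose an admissible sequence with $L(F)\leq2\tL(F)$. (If $\tL(F)=0$, then all functions in $F$ vanish almost everywhere and any sequence will do.) Do the same for $H$. Thus
\begin{equation}\label{eq:Gamma}
\Gamma(F)\leq4Ku\tL(F),\qquad\Gamma(H)\leq4Ku\tL(H).
\end{equation}

\subsection{The multiplier process}
By \eqref{eq:count}, Corollary \ref{cor:union} applies to $\mathcal P_s=\{\xi\}\times D_s(F)$. Lemma \ref{lem:chain-mult} then shows that with probability at least $1-2\exp(-\theta u^22^{s_0}/2)$,
\begin{equation}\label{eq:self}
\sup_{f\in F}|S(\xi f)|\leq4Ku\tL(F)\bigl(\sqrt N\|\xi\|_{L_q}+\|\xi\|_{\ell_2^N}\bigr).
\end{equation}
It remains to bound $\|\xi\|_{\ell_2^N}$. The required estimate is classical, and we include a proof for completeness.

\begin{Lemma}\label{lem:FN}
Let $q>2$, $\xi\in L_q$ and $w\geq1$. With probability at least $1-4w^{-q}N^{-(q/2-1)}$,
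$$
\|\xi\|_{\ell_2^N}\leq w\sqrt{2qN}\,\|\xi\|_{L_q}.
$$
\end{Lemma}

\begin{proof}
Assume that $\|\xi\|_{L_q}=1$. Put $a=q/2$ and $\delta=w^{-q}N^{1-a}\leq1$, and define $\lambda\geq0$ by $e^{-(a+1)\lambda}=\delta$. The function $Y=\min\{\xi^2/(w^2N),1\}$ satisfies $N\E Y\leq1$ and $N\E Y^a\leq\delta$. Considering the cases $\lambda Y\leq1$ and $\lambda Y>1$, and then using $\lambda\leq e^\lambda$, we get
$$
e^{\lambda Y}\leq1+2\lambda Y+(\lambda Y)^ae^\lambda\leq1+2\lambda Y+Y^a/\delta.
$$
Hence $\E\exp(\lambda\sum_iY(X_i))\leq e^{2\lambda+1}$, and
$$
\Pr\Bigl(\sum_{i=1}^NY(X_i)>a+3\Bigr)\leq e^{1-(a+1)\lambda}=e\delta.
$$
Also $\Pr(\max_i\xi(X_i)^2>w^2N)\leq\delta$ by Markov's inequality. Outside these two events, $\|\xi\|_{\ell_2^N}^2\leq(a+3)w^2N\leq2qw^2N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multiplier}]
Combine \eqref{eq:self} with Lemma \ref{lem:FN}. Since $1+w\sqrt{2q}\leq3w\sqrt q$, the theorem holds with $C=12K$.
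\end{proof}

\begin{Remark}
If $\|\xi\|_{\psi_2}=1$, then $\E\exp(\|\xi\|_{\ell_2^N}^2)\leq2^N$. So for $w\geq2$ we have $\|\xi\|_{\ell_2^N}\leq w\sqrt N$ with probability at least $1-e^{-w^2N/2}$. Using this in \eqref{eq:self} with $q=4$ gives the variant for subgaussian multipliers, \cite[Theorem 4.4]{Men}.
\end{Remark}

\subsection{The product process}
\begin{proof}[Proof of Theorem \ref{thm:product}]
By \eqref{eq:count}, the set \eqref{eq:pairs} has at most
$$
\bigl(4\cdot2^{2\cdot2^s}\bigr)\bigl(4\cdot2^{3\cdot2^s}\bigr)\leq2^{9\cdot2^s}
$$
elements. By Corollary \ref{cor:union}, Assumption \ref{ass:product} holds with the required probability. Lemma \ref{lem:chain-prod} and \eqref{eq:Gamma} give the theorem with $C=64K^2$.
\end{proof}

\subsection{An example at the endpoint $q=2$}\label{sec:example}
Suppose that for some fixed $C$, $u\geq1$ and $\eta>0$, the inequality of Theorem \ref{thm:product} with $q=2$ and $s_0=0$ always held with probability at least $\eta$. Take $F=H=\{\one_A\}$, where $\mu(A)=\delta\in(0,1)$. Then $d_2(F)=\sqrt\delta$ and $\tilde\Lambda_{0,u}(F)=\|\one_A\|_{(u^2)}\leq\delta^{1/u^2}$. Divide the inequality by $\sqrt{N\delta(1-\delta)}$ and let $N\to\infty$. By the central limit theorem, a standard gaussian variable $G$ would satisfy
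$$
\Pr\left(|G|\leq\frac{2Cu\,\delta^{1/u^2}}{\sqrt{1-\delta}}\right)\geq\eta.
$$
This fails for small $\delta$, so the range $q>2$ in Theorem \ref{thm:product} cannot be enlarged.

\end{document}
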